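\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{lmodern}
\usepackage{cite}
\usepackage[margin=1.3in]{geometry}
\usepackage{tikz}
\tikzset{main node/.style={circle,fill=blue!20,draw,inner sep=1pt,minimum size=17pt}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Averaged controllability of subensembles:\\ an obstruction with two inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparsity pattern is structurally averaged controllable if it supports a linear ensemble whose average state is controllable. We ask whether the ensemble can be chosen so that the average over every subensemble of positive measure is controllable too. With one input, it always can. With two inputs, we construct an acyclic, structurally averaged controllable pattern on which every continuous ensemble fails over some union of at most two intervals, and every analytic ensemble fails for some strictly positive polynomial density. We then prove that deciding whether a good ensemble exists is hard for the existential theory of the reals, and hence NP-hard, already for acyclic two-input patterns. Finally, we show that the sparse Hilbert matrix conjecture of Gharesifard and Chen becomes false when the uniform density is replaced by $\sigma^\theta$, for a dense set of exponents $\theta>-1$. The case $\theta=0$ is not decided.
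\end{abstract}

\section{Introduction}

Let $\Sigma:=[0,1]$, and consider the family of linear systems
\begin{equation}\label{eq:ensemble}
\frac{\partial}{\partial t}x(t,\sigma)=A(\sigma)x(t,\sigma)+B(\sigma)u(t),\qquad \sigma\in\Sigma,
\end{equation}
with states $x(t,\sigma)\in\real^n$ and a shared input $u(t)\in\real^m$. The functions $A$ and $B$ are continuous, except where we explicitly allow bounded measurable ones.

The composition of the population is described by a finite, nonzero, positive Borel measure $\mu$ on $\Sigma$. The pair $(A,B)$ is {\em $\mu$-averaged controllable} if, from any initial profile and in any time $T>0$, an integrable input can bring $\int x(T,\sigma)\dd\mu$ to any prescribed vector. When $\mu$ is Lebesgue measure restricted to a set $S$, we say that the pair is {\em averaged controllable over $S$}. The basic criterion is due to Zuazua~\cite{EZ:14}.

\begin{theorem}\label{thm:zuazua}
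The pair $(A,B)$ is $\mu$-averaged controllable if and only if the matrix
$\C_\mu:=\big[\int B\dd\mu\ \ \int AB\dd\mu\ \ \int A^2B\dd\mu\ \cdots\big]$ has rank $n$.
\end{theorem}

The criterion holds for every $\mu$: a vector $c$ is orthogonal to all averages reachable from the zero profile exactly when the entire function $t\mapsto c^\top\int e^{tA}B\dd\mu$ vanishes.

A {\em sparsity pattern} is a digraph $\G$ with state nodes $\alpha_1,\ldots,\alpha_n$ and input nodes $\beta_1,\ldots,\beta_m$, in which no edge enters a $\beta$-node. A pair is {\em compliant} with $\G$ if $a_{ij}\equiv0$ whenever $(\alpha_j,\alpha_i)$ is not an edge, and $b_{ij}\equiv0$ whenever $(\beta_j,\alpha_i)$ is not an edge. We view the remaining entries as edge weights. The weight of a walk is the product of the weights of its edges, so $(A^{\ell-1}B)_{ij}$ is the total weight of the walks of length $\ell$ from $\beta_j$ to $\alpha_i$. Accordingly, we index the columns of $\C_\mu$ by the pairs $(\beta_j,\ell)$.

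We first review what is known for a fixed measure, and then formulate the question of this paper.

\subsection{Structural averaged controllability}

Gharesifard and Chen~\cite{GC:22} call $\G$ {\em structurally averaged controllable} if some compliant pair is averaged controllable over $\Sigma$. They showed that this asks strictly less than structural controllability of one system~\cite{CTL:74} or of an ensemble~\cite{XC:22}. Their sufficient conditions concern one input. They place monomials on the edges, which turns the first $n$ columns of $\C_\mu$ into a Hilbert matrix with a staircase of zeros, and they conjecture that all such matrices are invertible.

The patterns have since been characterized, by Chen and Gharesifard~\cite{CG:25} for one input and by Neshaei Moghaddam, Chen and Gharesifard~\cite[Theorem~3.7]{NCG:26} for any number of inputs. The {\em core} of $\G$ is the subgraph induced by the nodes that cannot be reached from a cycle.

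\begin{theorem}\label{thm:matching}
A pattern is structurally averaged controllable if and only if (1) every $\alpha$-node can be reached from a $\beta$-node, and (2) the $\alpha$-nodes of the core can be assigned distinct pairs $(\beta_j,\ell)$ so that each is reached from its $\beta_j$ by a walk of length~$\ell$.
\end{theorem}

The theorem is stated in~\cite{NCG:26} for bounded measurable pairs; by approximation, continuous pairs give the same patterns. Condition (2) is a bipartite matching problem, so the property can be tested in polynomial time.

\subsection{Subensembles and changes of distribution}

The results of~\cite{CG:25,NCG:26} allow rather general measures, but the measure is given before the pair is chosen. One may instead have to build the ensemble first, and learn later which part of it is to be steered, or in what proportions its members occur. Ensemble controllability passes to subensembles. Averaged controllability need not, and it is known to depend on the distribution (see~\cite{LZ:16} for partial differential equations).

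The construction in~\cite{GC:22} suggests that a good choice of weights might remove this dependence. The full Hilbert matrix is invertible because it is a Gram matrix of monomials, and that reason applies to every measure with enough points in its support. This leads to the following notions.

\begin{definition}\label{def:hereditary}
A pair is {\bf hereditary} if it is averaged controllable over every measurable $S\subseteq\Sigma$ of positive Lebesgue measure. It is {\bf distribution-free} if it is $\mu$-averaged controllable for every $\mu$ whose support has at least $n$ points.
\end{definition}

The input is allowed to depend on $S$ or $\mu$. A distribution-free pair is hereditary. We will also exclude weaker properties, which are listed in the next definition. Intervals always have positive length.

\begin{definition}\label{def:fragile}
A pattern is {\bf fragile} if all of the following hold:
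\begin{enumerate}[(F1)]
\item every continuous compliant pair fails to be averaged controllable over some union of at most two intervals;
\item every continuous compliant pair that is real-analytic on $(0,1)$ fails to be $\mu$-averaged controllable for some $\mu=\rho(\sigma)\dd\sigma$, with $\rho$ a polynomial strictly positive on~$\Sigma$;
\item no bounded measurable compliant pair is hereditary.
\end{enumerate}
\end{definition}

In Section~\ref{sec:positive} we show that every structurally averaged controllable pattern with one input admits a distribution-free pair, and that single intervals are no obstacle for any number of inputs. Our main results say that neither statement extends further. Section~\ref{sec:example} constructs a structurally averaged controllable pattern with two inputs that is fragile. Section~\ref{sec:hardness} shows that recognizing the two-input patterns that admit a hereditary pair is at least as hard as deciding whether a system of quadratic equations has a real solution. Thus, unless $\mathrm{P}=\mathrm{NP}$, Theorem~\ref{thm:matching} has no hereditary counterpart that can be checked in polynomial time. The Appendix shows that the conjecture of~\cite{GC:22} is also sensitive to the distribution.

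\section{Main Results and Proofs}

\subsection{One input, or one interval}\label{sec:positive}

We begin with the two positive statements. The first refines the sufficiency theorem of~\cite{CG:25}. Its proof uses the reduced subgraphs of that paper and the telescoping exponents of~\cite{GC:22}.

\begin{proposition}\label{prop:single}
Every structurally averaged controllable pattern with one $\beta$-node admits a distribution-free pair with polynomial entries.
\end{proposition}

\begin{proof}
Let the core have $r$ $\alpha$-nodes. Walks that end in the core stay in it, and have length at most $r$. The $r$ corresponding rows of $\C_\mu$ can therefore be independent only if the core has a spanning path. Label this path $\alpha_0\alpha_1\cdots\alpha_r$, where $\alpha_0:=\beta$. Also, every node is reachable from $\beta$, since otherwise $\C_\mu$ has a zero row.

We build a spanning subgraph $\G'$, starting from this path. Consider the strong components that contain a cycle and cannot be reached from any other such component. For each of them, keep one edge entering it from the core, and one cycle through the head of that edge. All remaining nodes are reachable from these cycles. Add them one at a time, each with one edge from a previously included node outside the core. In $\G'$, there is at most one walk of a given length from $\beta$ to a given node. For a node outside the core, the lengths that occur form an infinite arithmetic progression. Let $V(\ell)$ be the set of indices $i$ such that $\alpha_i$ is reached in $\G'$ by a walk of length $\ell$. For large $\ell$, these sets are periodic, say with period $P$, and together they contain every $i>r$.

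Put $\tau:=1+\sigma$. Give each edge $(\alpha_j,\alpha_i)$ of $\G'$ the weight $\tau^{n+i-j}$, and all other edges the weight zero. A walk of length $\ell$ in $\G'$ from $\beta$ to $\alpha_i$ then has weight $\tau^{n\ell+i}$. Suppose that $\mu$ has at least $n$ support points and that $c^\top\C_\mu=0$. Then
\[
\int \tau^{n\ell}\sum_{i\in V(\ell)}c_i\tau^i\dd\mu=0\qquad\text{for all }\ell\ge1 .
\]
Fix a large $\ell$. By periodicity, the integrand is orthogonal in $\mathrm{L}^2(\mu)$ to all polynomials in $\tau^{nP}$. These are dense in $\mathrm{C}^0(\Sigma,\real)$, so the integrand vanishes on the support of $\mu$. Thus $\sum_{i\in V(\ell)}c_i\tau^{i-1}$ has $n$ zeros and degree less than $n$, and it must be the zero polynomial. It follows that $c_i=0$ for all $i>r$. For $\ell\le r$, the equation now reads $c_\ell\int\tau^{n\ell+\ell}\dd\mu=0$. Hence $c=0$.
\end{proof}

\begin{proposition}\label{prop:interval}
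Every structurally averaged controllable pattern admits a polynomial pair that is averaged controllable over every subinterval of $\Sigma$.
\end{proposition}

\begin{proof}
By uniform approximation, there are a compliant polynomial pair and an $n\times n$ submatrix $N$ of $[B\ AB\ \cdots]$ with $\det\int_0^1N\dd\sigma\neq0$. Write the nonzero polynomial $\det\int_a^bN\dd\sigma$ as $(b-a)^kD(a,b)$, where $D(a,a)\not\equiv0$. Some closed interval $J\subseteq\Sigma$ satisfies $D\ne0$ on $J\times J$. Compose the pair with an affine bijection $\Sigma\to J$.
\end{proof}

\subsection{A fragile pattern with two inputs}\label{sec:example}

The goal of this section is the following result.

\begin{theorem}\label{thm:example}
There is an acyclic pattern with two $\beta$-nodes and $260$ $\alpha$-nodes that is structurally averaged controllable and fragile.
\end{theorem}

By Propositions~\ref{prop:single} and~\ref{prop:interval}, neither the number of inputs nor the number of intervals in (F1) can be lowered. The proof is given after two preparatory steps. We first use a second input to reduce averaged controllability to the invertibility of one chosen submatrix. We then find a submatrix whose determinant has to change sign.

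\subsubsection{Isolating a submatrix}

Let $\HH$ be an acyclic pattern with one input $\beta_1$ and $h$ $\alpha$-nodes. Fix a set $R$ of $\alpha$-nodes and a set $K\subseteq\{1,\ldots,h\}$ with $|K|=|R|$. For a pair compliant with $\HH$, define
\begin{equation}\label{eq:N}
N(\sigma):=\big[(A^{\ell-1}B)_v(\sigma)\big]_{v\in R,\ \ell\in K}.
\end{equation}
Selecting rows in this way is the setting of structural output controllability~\cite{MP:90}; here the columns are selected as well.

\begin{lemma}\label{lem:embed}
Let $L:=(h-|R|+1)h$. One can construct in polynomial time an acyclic pattern $\G\supseteq\HH$, with two $\beta$-nodes and $2L$ $\alpha$-nodes, that has the following properties.
\begin{enumerate}[(1)]
\item If a bounded measurable pair compliant with $\G$ is $\mu$-averaged controllable, then its weights on $\HH$ make $\int N\dd\mu$ invertible.
\item There are fixed monomial weights on the new edges such that the converse holds for all weights on $\HH$ and all $\mu$ with at least two support points.
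\end{enumerate}
\end{lemma}

\begin{proof}
Let $v_1,\ldots,v_r$ be the $\alpha$-nodes of $\HH$ outside $R$, so that $L=(r+1)h$. Call the lengths $\ell_i:=ih+1$, $1\le i\le r$, {\em reserved}. Call a length in $\{1,\ldots,L\}$ {\em ordinary} if it is neither reserved nor in $K$.

Add an input $\beta_2$, a path of new nodes $p_1\to\cdots\to p_L$, and edges from both inputs to $p_1$. For each ordinary $\ell$, add a new node $q_\ell$. For the reserved lengths, put $q_{\ell_i}:=v_i$. In both cases, add an edge to $q_\ell$ from each in-neighbor of $p_\ell$. The resulting pattern $\G$ is acyclic and has $L+(L-|K|)+|R|=2L$ $\alpha$-nodes.

The node $p_\ell$ is reached from the inputs only by walks of length $\ell$, and so is $q_\ell$ when $\ell$ is ordinary. A walk from an input to an $\alpha$-node of $\HH$ is of one of three kinds:
\begin{itemize}
\item It stays in $\HH$. Then it starts at $\beta_1$, and its length is at most $h$, hence ordinary or in $K$.
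\item It leaves the new path for some $v_i$ and stops there. Then its length is $\ell_i$.
\item It leaves the new path for some $v_i$ and continues. Then its length lies between $ih+2$ and $(i+1)h$, and is ordinary.
\end{itemize}
In particular, all columns of $\C_\mu$ with $\ell>L$ vanish, and the others form a square matrix. Group its rows and columns in the following order:
\[
\begin{array}{l|l|l}
\text{rows}&\text{columns}&\\ \hline
p_\ell,\ q_\ell&(\beta_1,\ell),\ (\beta_2,\ell)&\text{one group for each ordinary }\ell\\
R&(\beta_1,\ell),\ \ell\in K&\text{a single group}\\
p_\ell&(\beta_2,\ell)&\text{one group for each }\ell\in K\\
p_\ell,\ q_\ell&(\beta_1,\ell),\ (\beta_2,\ell)&\text{one group for each reserved }\ell
\end{array}
\]
By the description of the walks, the matrix is block lower triangular, and the diagonal block of $R$ is $\int N\dd\mu$. This proves (1).

For (2), give $(\beta_1,p_1)$ the weight $\sigma$, and give $(\beta_2,p_1)$ and the edges of the new path the weight $1$. Give each new edge into $q_\ell$ the weight of the corresponding edge into $p_\ell$, multiplied by $\sigma$. Every other diagonal block is then either $\mu(\Sigma)$ or
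\[
\int\begin{bmatrix}\sigma&1\\ \sigma^2&\sigma\end{bmatrix}\dd\mu .
\]
The latter is invertible by the strict Cauchy--Schwarz inequality.
\end{proof}

\subsubsection{A determinant that changes sign}

To treat (F1)--(F3) together, call a square-matrix-valued function $M$ on $\Sigma$ {\em robust} of
\begin{itemize}
\item {\em type 1}, if it is continuous and $\int_SM\dd\sigma$ is invertible for every union $S$ of at most two intervals;
\item {\em type 2}, if it is continuous, analytic on $(0,1)$, and $\int_\Sigma M\rho\dd\sigma$ is invertible for every polynomial $\rho$ strictly positive on $\Sigma$;
\item {\em type 3}, if it is bounded and measurable, and $\int_SM\dd\sigma$ is invertible for every $S$ of positive measure.
\end{itemize}
A subset of $\Sigma$ is {\em small} if it is nowhere dense (for types 1 and 2) or Lebesgue null (for type~3). Finite unions of small sets are small, and $\Sigma$ is not small. Let $\Sigma_M$ be the set of Lebesgue points of $M$ in $(0,1)$. It equals $(0,1)$ for types 1 and 2, and its complement is always small.

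\begin{lemma}\label{lem:robust}
Let $M$ be robust, of any type.
\begin{enumerate}[(1)]
\item If $W$ is a linear space of singular matrices, then $\{\sigma\mid M(\sigma)\in W\}$ is small.
\item If $\sigma,\sigma'\in\Sigma_M$ are distinct, then $\det\big((1-t)M(\sigma)+tM(\sigma')\big)$ does not take both a positive and a negative value for $0<t<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The integral of $M$ over a measurable subset of $M^{-1}(W)$ lies in $W$. For type~3, this set is therefore null. For type~1, it is closed and contains no interval. For type~2, it is closed, and if it contained an interval it would be all of $\Sigma$ by analyticity; then $\int_\Sigma M\dd\sigma$ would be singular.

(2) Suppose that opposite signs occur at $t_1$ and $t_2$. For types 1 and 3, let $S_t$ be the union of the intervals of lengths $(1-t)\epsilon$ and $t\epsilon$ centered at $\sigma$ and $\sigma'$. As $\epsilon\to0$, the matrix $\epsilon^{-1}\int_{S_t}M\dd\sigma$ tends to $(1-t)M(\sigma)+tM(\sigma')$. For a fixed small $\epsilon$, its determinant thus has opposite signs at $t_1$ and $t_2$. It is continuous in $t$, so it has a zero, a contradiction.

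For type~2, each measure $(1-t_i)\delta_\sigma+t_i\delta_{\sigma'}$ is a weak limit of strictly positive continuous densities, and hence of strictly positive polynomial ones. So $\det\int M\rho\dd\sigma$ takes both signs on the convex set of such polynomials, and again it has a zero.
\end{proof}

Let $f_0,f_1,g_0,g_1,d_1,d_2,d_3$ be scalar functions on $\Sigma$. Let $\Phi=[\phi\ \ \Psi]$ be a $k\times k$ matrix function with first column $\phi$. We will study the $(k+3)\times(k+3)$ matrix
\begin{equation}\label{eq:M}
M=\begin{bmatrix}
d_1f_0g_0&d_1f_1g_0&d_1f_0g_1&d_1f_1g_1&0\\
d_2f_0g_0&d_2f_1g_0&d_2f_0g_1&d_2f_1g_1&0\\
0&0&d_3f_0g_0&d_3f_1g_0&0\\
0&f_0g_0\,\phi&0&f_0g_1\,\phi&f_0g_0\,\Psi
\end{bmatrix}.
\end{equation}
When $k=1$, the last block column is absent. Up to scaling, the first two rows are then one point of the surface $(1,f,g,fg)$, and the other two are tangent vectors at that point. Because of this tangency, the determinant of an average of $M$ over two nearby points behaves like a third central moment: its sign depends on which point carries more mass.

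\begin{lemma}\label{lem:sign}
Suppose that the matrix~\eqref{eq:M} is robust, and that the functions defining it are continuous (for types 1 and 2) or measurable (for type 3). Then $\det\Phi=0$ outside a small set.
\end{lemma}

\begin{proof}
Suppose not. Where one of $f_0g_0$, $d_1$, $d_3$ vanishes, a fixed row or column of $M$ vanishes. These three zero sets are small by Lemma~\ref{lem:robust}(1). Hence
\[
\Omega:=\{\sigma\in\Sigma_M\mid f_0g_0d_1d_3\det\Phi\neq0\}
\]
is not small. On $\Omega$, put $f:=f_1/f_0$, $g:=g_1/g_0$ and $d:=d_2/d_1$, and absorb the factor $f_0g_0$ into $d_1,d_2,d_3$ and $\Phi$. The rows of $M$ become
\[
d_1(1,f,g,fg,0),\quad d_2(1,f,g,fg,0),\quad d_3(0,0,1,f,0),\quad (0,\phi,0,g\phi,\Psi).
\]
Every level set of $d$, $f$ or $g$ in $\Omega$ is small. Indeed, for a constant $c$:
\begin{itemize}
\item where $d=c$, the second row is $c$ times the first;
\item where $f=c$, the first three rows lie in the plane spanned by $(1,c,0,0,0)$ and $(0,0,1,c,0)$;
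\item where $g=c$, the columns $M_j$ of $M$ are such that both $M_3-cM_1$ and $M_4-cM_2$ vanish outside the third row.
\end{itemize}
Each of these conditions defines a linear space of singular matrices, so Lemma~\ref{lem:robust}(1) applies.

Let $Y:=(d_3,\Phi)$. Choose $\sigma\in\Omega$ such that $\{\sigma'\in\Omega\mid\|Y(\sigma')-Y(\sigma)\|<\epsilon\}$ is not small for any $\epsilon>0$. For types 1 and 2, any point of the open set $\Omega$ will do. For type~3, it suffices that $Y(\sigma)$ lie in the support of the image under $Y$ of Lebesgue measure on $\Omega$, and this holds for almost every $\sigma\in\Omega$. From now on, unprimed and primed symbols denote values at $\sigma$ and $\sigma'$. Since level sets are small, we can choose $\sigma'\in\Omega$ with $Y'$ arbitrarily close to $Y$ and
\[
d'\ne d,\qquad \xi:=f'-f\ne0,\qquad \eta:=g'-g\neq0 .
\]

Let $s:=1-t$, $\phi_t:=s\phi+t\phi'$ and $\Psi_t:=s\Psi+t\Psi'$. If $X_j$ denotes the $j$th column of $sM+tM'$, replace $X_2$, $X_3$, $X_4$ by
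\[
X_2-fX_1,\qquad X_3-gX_1,\qquad X_4-gX_2-fX_3+fgX_1 .
\]
The determinant is unchanged, and row $i=1,2$ becomes $sd_i(1,0,0,0,0)+td_i'(1,\xi,\eta,\xi\eta,0)$. Therefore,
\[
\det(sM+tM')=st\,d_1d_1'(d'-d)\,
\det\begin{bmatrix}
\xi&\eta&\xi\eta&0\\
0&sd_3+td_3'&td_3'\xi&0\\
\phi_t&0&t\eta\phi'&\Psi_t
\end{bmatrix}.
\]
Laplace expansion along the first two rows gives
\begin{multline}\label{eq:twopoint}
\det(sM+tM')=st\,d_1d_1'(d'-d)\,\xi\eta\\
\times\Big(t(sd_3+td_3')\det[\phi'\ \ \Psi_t]-sd_3\det[\phi_t\ \ \Psi_t]\Big).
\end{multline}
The factor on the first line is nonzero and has the same sign for all $t\in(0,1)$. The factor on the second line depends only on $t$, $Y$ and $Y'$, and it tends to $(2t-1)d_3\det\Phi$ as $Y'\to Y$. For $Y'$ close enough to $Y$, the determinant thus has opposite signs at $t=1/3$ and $t=2/3$. This contradicts Lemma~\ref{lem:robust}(2).
\end{proof}

\subsubsection{The construction}

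For an $\alpha$-node $v$ of an acyclic single-input pattern, let $P_v(z):=\sum_{\ell\ge1}(A^{\ell-1}B)_vz^\ell$, and put $P_{\beta_1}:=1$. Then $P_v$ is $z$ times the weighted sum of the polynomials of the in-neighbors of~$v$. The matrix~\eqref{eq:N} consists of coefficients of these polynomials.

\begin{figure}[htb]
\begin{center}
\begin{tikzpicture}[scale=1.15]
\node[main node] (0) at (0,0) {\footnotesize$\beta_1$};
\node[main node] (1) at (0.9,1) {\footnotesize$\alpha_1$};
\node[main node] (2) at (1.8,0) {\footnotesize$\alpha_2$};
\node[main node] (3) at (2.4,1) {\footnotesize$\alpha_3$};
\node[main node] (4) at (3.4,1) {\footnotesize$\alpha_4$};
\node[main node] (5) at (4.4,1) {\footnotesize$\alpha_5$};
\node[main node] (6) at (5,0) {\footnotesize$\alpha_6$};
\node[main node] (7) at (6.6,0) {\footnotesize$\alpha_7$};
\node[main node] (8) at (7.7,0) {\footnotesize$\alpha_8$};
\node[main node] (9) at (8.8,0) {\footnotesize$\alpha_9$};
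\node[main node,fill=red!20] (10) at (4.4,-1.2) {\footnotesize$\alpha_{10}$};
\node[main node,fill=red!20] (11) at (5.6,-1.2) {\footnotesize$\alpha_{11}$};
\node[main node,fill=red!20] (12) at (8.8,-1.2) {\footnotesize$\alpha_{12}$};
\node[main node,fill=red!20] (13) at (6.6,-1.2) {\footnotesize$\alpha_{13}$};
\path[draw,->]
(0) edge (1)
(0) edge node[below] {\footnotesize$f_0$} (2)
(1) edge node[right] {\footnotesize$f_1$} (2)
(2) edge (3) (3) edge (4) (4) edge (5)
(5) edge node[right] {\footnotesize$g_1$} (6)
(2) edge node[below] {\footnotesize$g_0$} (6)
(6) edge (7) (7) edge (8) (8) edge (9)
(6) edge node[left] {\footnotesize$d_1$} (10)
(6) edge node[right] {\footnotesize$d_2$} (11)
(9) edge node[right] {\footnotesize$d_3$} (12)
(7) edge node[right] {\footnotesize$\phi$} (13);
\end{tikzpicture}
\end{center}
\caption{The pattern $\HH$ in the proof of Theorem~\ref{thm:example}, with $R$ in red. The labels are the edge weights when all unlabeled edges have weight $1$.}\label{fig:H}
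\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Let $\HH$ consist of the path $\beta_1\to\alpha_1\to\cdots\to\alpha_9$ and the edges
\[
(\beta_1,\alpha_2),\ (\alpha_2,\alpha_6),\ (\alpha_6,\alpha_{10}),\ (\alpha_6,\alpha_{11}),\ (\alpha_9,\alpha_{12}),\ (\alpha_7,\alpha_{13});
\]
see Fig.~\ref{fig:H}. For any compliant pair, $P_{\alpha_6}=z^2Q$ with $Q=(f_0+f_1z)(g_0+g_1z^3)$, and
\[
P_{\alpha_{10}}=d_1z^3Q,\quad P_{\alpha_{11}}=d_2z^3Q,\quad P_{\alpha_{12}}=d_3z^6Q,\quad P_{\alpha_{13}}=\phi z^4Q ,
\]
where $f_i$, $g_i$, $d_i$ and $\phi$ are products of edge weights. Take $R:=\{\alpha_{10},\ldots,\alpha_{13}\}$ and $K:=\{3,4,6,7\}$. Then $N$ is the matrix~\eqref{eq:M} with $k=1$. Let $\G$ be given by Lemma~\ref{lem:embed}. Here $h=13$ and $L=130$, so $\G$ has $260$ $\alpha$-nodes.

With $f_1=g_1=\sigma$, $d_2=\sigma^2$ and all other weights on $\HH$ equal to $1$,
\[
\int_0^1N\dd\sigma=\begin{bmatrix}
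1&1/2&1/2&1/3\\ 1/3&1/4&1/4&1/5\\ 0&0&1&1/2\\ 0&1&0&1/2
\end{bmatrix}.
\]
The determinant has absolute value $1/180$. By Lemma~\ref{lem:embed}(2), $\G$ is structurally averaged controllable.

Suppose that some pair violates one of (F1)--(F3). By Lemma~\ref{lem:embed}(1), $N$ is robust of the corresponding type. Lemma~\ref{lem:sign} gives $\phi=0$ outside a small set. But the last row of $N$ vanishes where $\phi=0$, so that set is small as well, by Lemma~\ref{lem:robust}(1). Then $\Sigma$ is small, which is false.
\end{proof}

\subsection{A complexity lower bound}\label{sec:hardness}

One might hope to exclude the pattern of Theorem~\ref{thm:example} by adding a simple condition to Theorem~\ref{thm:matching}. We now show that no efficiently checkable condition is exact, unless $\mathrm{P}=\mathrm{NP}$. Recall that $\exists\real$ is the class of problems that reduce in polynomial time to the existential theory of the reals. It contains $\mathrm{NP}$, and deciding whether a system of quadratic equations with integer coefficients has a real solution is $\exists\real$-complete; see~\cite{SCM:24}.

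\begin{theorem}\label{thm:hard}
Given a finite system $\Q$ of quadratic equations with integer coefficients, one can construct in polynomial time an acyclic, structurally averaged controllable pattern $\G_\Q$ with two $\beta$-nodes such that:
\begin{enumerate}[(1)]
\item if $\Q$ has a real solution, then $\G_\Q$ admits a distribution-free polynomial pair;
\item if $\Q$ has no real solution, then $\G_\Q$ is fragile.
\end{enumerate}
Consequently, it is $\exists\real$-hard, and in particular NP-hard, to decide whether such a pattern admits a hereditary pair. The same holds for distribution-free pairs.
\end{theorem}

Lemma~\ref{lem:sign} lets us impose an equation $\det\Phi=0$ on the edge weights. For the proof of the theorem, we need a converse of that lemma, and a way to express $\Q$ by equations of this kind.

\subsubsection{A converse of the sign lemma}

\begin{lemma}\label{lem:converse}
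Let $k\ge2$, and let $\Phi^0$ be a constant singular $k\times k$ matrix whose $(1,1)$ entry and $(1,1)$ cofactor are both nonzero. In~\eqref{eq:M}, take
\[
f_0=g_0=d_1=d_3=1,\qquad f_1=g_1=d_2=\sigma,\qquad \Phi=\operatorname{diag}(1+\sigma,1,\ldots,1)\,\Phi^0 .
\]
Then $\int M\dd\mu$ is invertible for every $\mu$ with at least two support points.
\end{lemma}

\begin{proof}
Normalize $\mu(\Sigma)=1$ and put $m_j:=\int\sigma^j\dd\mu$, so that $m_2>m_1^2$. Let $\lambda$ be the vector of cofactors of the first column of $\Phi^0$. Then $\lambda^\top\Phi^0=0$ and $\lambda_1\ne0$. Combine the last $k$ rows of $\int M\dd\mu$ with the coefficients $\lambda_1/(1+m_1),\lambda_2,\ldots,\lambda_k$. The result vanishes except in the fourth position, where it equals
\[
\lambda_1\Phi^0_{11}\Big(\frac{m_1+m_2}{1+m_1}-m_1\Big)=\lambda_1\Phi^0_{11}\,\frac{m_2-m_1^2}{1+m_1}\neq0 .
\]
So any vector $y$ in the kernel of $\int M\dd\mu$ has $y_4=0$. The third row then gives $y_3=0$. The first two rows give $y_1+m_1y_2=0$ and $m_1y_1+m_2y_2=0$, whence $y_1=y_2=0$. The last $k-1$ columns of $\Phi^0$ are independent because $\lambda_1\neq0$, so $y=0$.
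\end{proof}

\subsubsection{Equations as vanishing minors}

The next lemma is a variant of the classical encoding of arithmetic by linear dependence, which goes back to von Staudt and underlies Mn\"ev's universality theorem~\cite{NM:88}. We include a proof of the form that we need.

A {\em template} is a set $U\subseteq\{0,\ldots,\nu-1\}\times\{0,1,2,3\}$. A real $\nu\times4$ matrix $F$ {\em fits} $U$ if its nonzero entries are exactly those indexed by $U$. A {\em test} is a pair $(I,J)$ of lists of $k$ distinct rows and $k$ distinct columns, with $k\in\{2,3\}$. The matrix $F$ {\em passes} the test if the submatrix $F[I,J]$ is singular.

\begin{lemma}\label{lem:template}
From $\Q$, one can construct in polynomial time a template $U$ and a list of tests such that:
\begin{enumerate}[(1)]
\item $\Q$ has a real solution if and only if some $F$ fits $U$ and passes all tests; a rational such $F$ yields a rational solution;
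\item each test, taken alone, is passed by some $F$ that fits $U$;
\item if $F$ fits $U$, then every tested submatrix has a nonzero $(1,1)$ entry and a nonzero $(1,1)$ cofactor;
\item for each column $j$, some row of $U$ has its only element in column $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace each unknown by a difference of two unknowns. By moving terms and adding $1$ to both sides, write each equation as an equality of two nonzero polynomials with nonnegative integer coefficients. Evaluate both sides one operation at a time, building the integers from $1$ by doubling and adding, and introduce an unknown for each intermediate value. With $u_0:=1$, we obtain a system $\Q'$ of polynomial size, in unknowns $u_1,\ldots,u_p$, whose equations have the form $u_a=u_bu_c$ or $u_a=u_b+u_c$. (An equality is written $u_a=u_bu_0$.) A real or rational solution of $\Q'$ gives one of $\Q$. A real solution of $\Q$ gives a solution of $\Q'$ in positive numbers.

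Form a symbolic matrix with columns $0,1,2,3$. It has a row $r_a:=(1,u_a,u_a,u_a)$ for each $a=0,\ldots,p$. Each equation contributes its own {\em equation rows}:
\[
u_a=u_bu_c:\ \begin{bmatrix}1&u_a&u_b&0\\1&u_c&u_0&0\end{bmatrix},
\qquad
u_a=u_b+u_c:\ \begin{bmatrix}1&u_a&u_0&u_0\\1&u_b&u_0&0\\1&u_c&0&u_0\end{bmatrix}.
\]
Finally, append the four rows of the identity matrix; this gives (4). Let $U$ be the set of positions not occupied by $0$. The tests are the following:
\begin{enumerate}[(a)]
\item rows $(r_0,r_a)$ and columns $(1,j)$, for $a\ge1$ and $j=2,3$;
\item rows $(r_a,i)$ and columns $(0,j)$, whenever the equation row $i$ has the symbol $u_a$ in column $j\ge1$;
\item the rows of each equation, with columns $(1,2)$ for a product and $(1,2,3)$ for a sum.
\end{enumerate}
In the symbolic matrix, the determinants in (a) and (b) vanish, and those in (c) are $u_a-u_bu_c$ and $u_a-u_b-u_c$. A positive solution of $\Q'$ therefore gives a matrix that fits $U$ and passes all tests.

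Conversely, let $F$ be such a matrix. Scale its rows and columns by nonzero numbers so that row $r_0$, and column $0$ outside the four appended rows, consist of ones. This preserves the tests, and it can be done over the rationals if $F$ is rational. Define $u_a$ as the entry of row $r_a$ in column $1$. By (a) and (b), $F$ agrees with the symbolic matrix outside the appended rows. By (c), the $u_a$ solve $\Q'$. This proves (1).

Every tested $2\times2$ submatrix has all its positions in $U$. In every tested $3\times3$ submatrix, the $(1,1)$ position is in $U$, and the complementary block is diagonal with its diagonal in~$U$. This proves (3). For (2), set all entries in $U$ equal to $1$, except that for a $3\times3$ test its $(1,1)$ entry is set to $2$.
\end{proof}

\subsubsection{The reduction}

We use two building blocks, both visible in Fig.~\ref{fig:H}. Let $T$ be a finite set of nonnegative integers. A {\em $T$-filter} at a node $v_0$ consists of a path $v_0\to v_1\to\cdots\to v_{\max T}$ through new nodes, a new output node $v'$, and the edges $(v_j,v')$ for $j\in T$. It satisfies
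\[
P_{v'}=zP_{v_0}\sum_{j\in T}c_jz^j .
\]
Given a path $w_0\to w_1\to\cdots$ through new nodes, a {\em probe of delay $\delta$} is a new node $v$ whose only edge is $(w_\delta,v)$. It satisfies $P_v=e\,z^{\delta+1}P_{w_0}$, and we call $e$ its {\em gain}.

For every compliant pair, the coefficients $c_j$ and the gains are products of edge weights. Conversely, they can all be prescribed independently, by giving the path edges the weight~$1$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
{\em The pattern.} Take $U$, with $\nu$ rows, and the tests from Lemma~\ref{lem:template}. Starting at $\beta_1$, connect in series a $\{0,1\}$-filter, a $\{0,3\}$-filter, and a $T$-filter with
\[
T:=\{9(\nu(j+1)-i)\mid (i,j)\in U\}.
\]
Distinct positions $(i,j)$ give distinct elements of $T$. Denote the coefficients of the last filter by $F_{ij}$, and put $F_{ij}:=0$ outside $U$. The output $w_0$ of the last filter satisfies $P_{w_0}=z^3Q$, where
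\[
Q=(f_0+f_1z)(g_0+g_1z^3)\sum_{i,j}F_{ij}\,z^{9(\nu(j+1)-i)} .
\]
For a row $i$, a column $j$, and $a,b\in\{0,1\}$, define
\[
\delta(i;a,b):=9i+3b+a,\qquad \pi(j;a,b):=9\nu(j+1)+3b+a .
\]
With the convention $f_{-1}=g_{-1}=0$, we have
\begin{equation}\label{eq:coefficient}
\text{the coefficient of }z^{\pi(j;a',b')}\text{ in }z^{\delta(i;a,b)}Q\ \text{ is }\ F_{ij}\,f_{a'-a}\,g_{b'-b}.
\end{equation}
Indeed, no carry occurs in the two lowest base-$3$ digits of the exponents, and these digits determine the indices of $f$ and $g$. A term $F_{i''j''}$ then contributes only if $i-i''=\nu(j-j'')$, which forces $(i'',j'')=(i,j)$. Note also that the degrees of the polynomials $z^{\delta(i;a,b)}Q$ and the numbers $\pi(j;a,b)$ are all less than $45\nu$.

We next list some square {\em blocks}, each specified by row labels $(i;a,b)$ and column labels $(j;a,b)$.
\begin{itemize}
\item For each $(i,j)\in U$, there is an {\em entry block}, with one row $(i;0,0)$ and one column $(j;0,0)$.
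\item For each test $I=(i_1,\ldots,i_k)$, $J=(j_1,\ldots,j_k)$, there is a {\em test block}. Let $i_*$ be a row of $U$ whose only element is in column $j_1$. The rows and columns of the block are, respectively,
\begin{gather*}
(i_*;0,0),\ (i_*;0,0),\ (i_*;0,1),\ (i_1;1,0),\ldots,(i_k;1,0),\\
(j_1;0,0),\ (j_1;1,0),\ (j_1;0,1),\ (j_1;1,1),\ (j_2;1,0),\ldots,(j_k;1,0).
\end{gather*}
\end{itemize}
Number the blocks $\kappa=0,1,2,\ldots$. For each row label of block $\kappa$, counted with repetition, add a probe of delay $45\nu\kappa+\delta(i;a,b)$. All probes are attached to one path from $w_0$, whose length is the largest delay. This defines $\HH$. Let $R$ be the set of probes. Let $K$ consist of the lengths $45\nu\kappa+4+\pi(j;a,b)$, one for each column label of each block $\kappa$. By~\eqref{eq:coefficient}, each of these is the length of a path in $\HH$, so Lemma~\ref{lem:embed} applies. Let $\G_\Q$ be the resulting pattern. The whole construction takes polynomial time.

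The offsets $45\nu\kappa$ make the matrix $N$ block diagonal. By~\eqref{eq:coefficient}, an entry block equals $eF_{ij}f_0g_0$, where $e$ is the gain of its probe. A test block with gains $e_1,\ldots,e_{k+3}$ is the matrix~\eqref{eq:M} with
\begin{equation}\label{eq:block}
d_l=e_lF_{i_*j_1}\quad(l=1,2,3),\qquad \Phi=\operatorname{diag}(e_4,\ldots,e_{k+3})\,F[I,J].
\end{equation}

{\em Proof of (1).} Choose a constant $F$ that fits $U$ and passes all tests. Take $f_0=g_0=1$ and $f_1=g_1=\sigma$, and give the probes of the entry blocks the gain $1$. In each test block, choose the gains so that~\eqref{eq:block} gives the functions of Lemma~\ref{lem:converse}, with $\Phi^0=F[I,J]$. That lemma applies by Lemma~\ref{lem:template}(3). All weights on $\HH$ are then affine in $\sigma$, and $\int N\dd\mu$ is invertible for every $\mu$ with at least two support points. Lemma~\ref{lem:embed}(2) gives a distribution-free polynomial pair.

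{\em Structural averaged controllability.} Let $\Q$ be arbitrary. The pairs compliant with $\HH$ that are affine in $\sigma$ form a finite-dimensional space. On this space, the determinant of each diagonal block of $\int_0^1N\dd\sigma$ is a polynomial. It is clearly nonzero for an entry block. It is nonzero for a test block by the preceding paragraph, applied to that block alone with a matrix $F$ from Lemma~\ref{lem:template}(2). The product of these polynomials is thus nonzero at some pair. By Lemma~\ref{lem:embed}(2), $\G_\Q$ is structurally averaged controllable.

{\em Proof of (2).} Suppose that some pair violates one of (F1)--(F3). By Lemma~\ref{lem:embed}(1), all blocks of $N$ are robust, of the same type. If a gain, or an entry $F_{ij}$ with $(i,j)\in U$, vanishes at $\sigma$, then so does a fixed row of some block. By Lemma~\ref{lem:robust}(1), outside a small set all gains are nonzero and $F(\sigma)$ fits $U$. By Lemma~\ref{lem:sign} and~\eqref{eq:block}, outside a further small set $F(\sigma)$ passes every test. Some $\sigma$ avoids both sets, so $\Q$ has a real solution by Lemma~\ref{lem:template}(1).
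\end{proof}

The proof also shows that the monomial weights of~\cite{GC:22} can be insufficient even when a hereditary pair exists.

\begin{corollary}
There is an acyclic two-input pattern that admits a distribution-free polynomial pair, but no hereditary pair whose entries are polynomials with rational coefficients.
\end{corollary}

\begin{proof}
Let $\Q$ be the equation $u^2=2$. The first assertion is Theorem~\ref{thm:hard}(1). A hereditary polynomial pair violates (F1), so the exceptional sets in the proof of Theorem~\ref{thm:hard}(2) are nowhere dense, and a rational $\sigma$ avoids them. If the pair had rational coefficients, then $F(\sigma)$ would be rational. Lemma~\ref{lem:template}(1) would then give a rational square root of $2$.
\end{proof}

\section{Conclusions}

With one input, a structurally averaged controllable pattern always carries a single ensemble that works for every distribution with at least $n$ support points. With two inputs this can fail, and recognizing the patterns for which it holds is $\exists\real$-hard. Three questions remain. We have proved no upper bound on the complexity of that recognition problem. We do not know whether every structurally averaged controllable pattern admits a continuous pair that works for all strictly positive densities; by Theorem~\ref{thm:example}, such a pair cannot always be analytic. Finally, the conjecture of~\cite{GC:22} for the uniform density is not settled here.

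\appendix

\section{Sparse Hilbert matrices for other densities}

Let $\theta>-1$, and let $\ell_1\le\cdots\le\ell_\gamma$ be integers with $j\le\ell_j<n$. Define the $n\times n$ matrix $H_n^\theta(\ell_1,\ldots,\ell_\gamma)$ as follows. Its $(i,j)$ entry is zero if $j\le\gamma$ and $i>\ell_j$, and otherwise it is
\[
\int_0^1\sigma^{i+j-2}\,\sigma^\theta\dd\sigma=\frac1{i+j-1+\theta}.
\]
Conjecture~A.1 of~\cite{GC:22} asserts that all these matrices are invertible when $\theta=0$. Without the zeros, they are positive definite for every $\theta>-1$. With the zeros, the assertion cannot hold on any interval of exponents.

\begin{theorem}\label{thm:hilbert}
The set of $\theta$ for which some $H_n^\theta(\ell_1,\ldots,\ell_\gamma)$ is singular is dense in $(-1,\infty)$.
\end{theorem}

We use two classical results. The Bessel function $J_0(\tau)=\frac1{2\pi}\int_{-\pi}^{\pi}\cos(\tau\sin\omega)\dd\omega$ has exactly one zero $\tau_*$ in $[2,3]$, which is interior and simple. This zero is irrational, since $J_0$ is transcendental at every nonzero algebraic point by a theorem of Siegel~\cite{CS:29}. By a theorem of Weyl~\cite{HW:16}, the values at $k=1,2,\ldots$ of a nonconstant real polynomial with irrational leading coefficient are equidistributed modulo~$1$.

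\begin{proof}
For $k\ge1$ and real $T>2k$, let $G_k(T)$ be the matrix indexed by $-k\le i,j\le k$ whose $(i,j)$ entry is zero if $i>0>j$, and $1/(T+i+j)$ otherwise.

{\em Step 1: a condition for $G_k(T)$ to be singular.} The numbers $w_i:=i/(T+i)$ are distinct points of $(-1,1)$, with $w_0=0$. The functions $K_i(w):=1/(1-w_iw)$ satisfy
\[
K_i(w_j)=\frac{(T+i)(T+j)}{T}\cdot\frac{1}{T+i+j}.
\]
Hence $G_k(T)$ is singular if there are a nonzero $f_-\in\operatorname{span}\{K_i\mid i\le0\}$ and an $f_+\in\operatorname{span}\{K_i\mid i>0\}$ such that
\[
f_-(w_j)=0\quad(j<0),\qquad (f_-+f_+)(w_j)=0\quad(j\ge0).
\]
Consider the Blaschke products
\[
b_-(w):=\prod_{i<0}\frac{w-w_i}{1-w_iw},\qquad b_+(w):=\prod_{i>0}\frac{w-w_i}{1-w_iw}.
\]
By partial fractions, and because $K_0=1$, we may take $f_-:=b_-$. Since Cauchy matrices are invertible, we can choose $f_+$ to satisfy the conditions with $j>0$. Only the condition at $w_0=0$ remains.

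The quotient $(b_-+f_+)/b_+$ is holomorphic near the closed unit disk, so its value at $0$ is its mean over the unit circle. The function $f_+/b_+$ is a polynomial of degree less than $k$ divided by $\prod_{i>0}(w-w_i)$. It is holomorphic for $|w|\ge1$ and vanishes at infinity, so its mean is zero. Therefore $G_k(T)$ is singular whenever the mean $I_k(T)$ of $b_-/b_+$ is zero.

For $w=e^{\mathrm{i}\omega}$ and $a\in(-1,1)$, we have $(w-a)/(1-aw)=w\exp\big(2\mathrm{i}\sum_{r\ge1}a^r\sin(r\omega)/r\big)$. It follows that
\[
I_k(T)=\frac1{2\pi}\int_{-\pi}^{\pi}\cos\chi(\omega)\dd\omega,\qquad
\chi(\omega):=2\sum_{r\ge1}\frac{\sin r\omega}{r}\sum_{i=1}^k(w_i^r-w_{-i}^r).
\]

{\em Step 2: zeros of $I_k$.} Put $T=2k(k+1)/\tau$, with $\tau\in[2,3]$ and $k$ large. All estimates below are uniform in $\tau$ and $\omega$. The numbers $\epsilon_i:=i/T$, $1\le i\le k$, are $O(1/k)$, and
\[
\sum_{i=1}^k\epsilon_i=\frac\tau4,\qquad \sum_{i=1}^k\epsilon_i^3=\frac{\tau^3}{32k(k+1)}.
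\]
Since $w_{\pm i}=\pm\epsilon_i/(1\pm\epsilon_i)$, the differences $w_i^r-w_{-i}^r$ for $r=1,2,3$ equal $2\epsilon_i+2\epsilon_i^3$, $-4\epsilon_i^3$ and $2\epsilon_i^3$, up to $O(k^{-5})$. The terms with $r\ge4$ contribute $O(k^{-3})$ in total. Thus
\[
\chi(\omega)=\tau\sin\omega+\frac{\tau^3}{8k^2}\Big(\sin\omega-\sin2\omega+\frac13\sin3\omega\Big)+O(k^{-3}),
\]
and so
\[
I_k(T)=J_0(\tau)+k^{-2}\psi(\tau)+O(k^{-3})
\]
for a continuous function $\psi$ that does not depend on $k$. As $J_0$ has opposite signs at $2$ and $3$, the left side vanishes at some $\tau_k\in[2,3]$ for all large $k$. The expansion forces $\tau_k\to\tau_*$, and then $k^2(\tau_k-\tau_*)\to-\psi(\tau_*)/J_0'(\tau_*)$. Consequently $G_k(T_k)$ is singular for
\[
T_k:=\frac{2k(k+1)}{\tau_k}=\frac{2k(k+1)}{\tau_*}+c+o(1),
\]
where $c$ is a constant. By the theorems of Siegel and Weyl, the sequence $T_k$ is equidistributed modulo $2$.

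{\em Step 3: embedding $G_k(T_k)$.} Given an open interval in $(-1,\infty)$, there are arbitrarily large $k$ and integers $q$ such that $\theta:=T_k-2q+1$ lies in it. Since $T_k$ grows quadratically, $q>k$ for large $k$. Take $n:=q+k$, $\gamma:=q-1$, and
\[
\ell_j:=j\quad(j<q-k),\qquad \ell_j:=q\quad(q-k\le j<q).
\]
Then $H_n^\theta(\ell_1,\ldots,\ell_\gamma)$ is block upper triangular, and its last diagonal block is $G_k(T_k)$. It is therefore singular.
\end{proof}

\end{document}
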